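# No Spurious Local Minima in Random Spectrally Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function of an $n\times n$ symmetric matrix whose ordered eigenvalues lie in a polytope and which satisfies $p$ linear equations. This problem is non-convex and NP-hard in general. Suppose the cost and constraint matrices are independent Gaussians, the right-hand side is fixed and not too large, and the polytope lies in $[-1,1]^n$ and contains a vector whose variance is bounded below. For $n^{1+\epsilon}\le p\le n^{2-\epsilon}$, we prove that the problem has exactly one local minimizer with probability tending to one. If the spectrum is prescribed, this holds for all $1\le p\le n^{2-\epsilon}$. The minimizer is asymptotically distributed as the projection of a scaled Gaussian matrix onto the eigenvalue constraint set. Hidden convexity does not explain the result: for equally spaced eigenvalues, the convex hull relaxation stops being exact when $p$ is of order $n^{3/2}$.

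## 1 Introduction

Matrix optimization problems constrain both the coordinates and the spectrum of a matrix. Garner, Lerman and Zhang [9] studied the set
$$\mathcal S=\{X\in\mathcal S^{n\times n}\mid A\lambda(X)\le b\},$$
where $\lambda(X)$ lists the eigenvalues in descending order. Although $\mathcal S$ is typically non-convex, they showed that one can minimize linear functions over it and project onto it exactly. They proposed adding coordinate constraints as the next step. The basic model of that kind is
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle Q_i,X\rangle=\beta_i\ \ (i\in[p]),\qquad X\in\mathcal S. \tag{SCO-Lin}$$
Available general methods for this model are local. We ask whether their solutions are globally optimal on typical instances.

### 1.1 Literature Review

The sequel [10] calls (SCO-Lin) a generalized semidefinite program and computes approximate KKT points of a reformulation. Ito and Lourenço [12] extend the framework of [9] beyond matrices. In the worst case the model is NP-hard, even for a prescribed spectrum [13].

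Global guarantees for related models come from convex relaxations. Examples include linear programming on the Stiefel manifold with few constraints [17] and on the rotation group with one constraint or structured constraints [16]. The closest landscape theorem is that of Boumal, Voroninski and Bandeira [4]. It excludes spurious second-order points in smooth rank-$k$ factorizations of semidefinite programs with generic cost when $k(k+1)/2>p$. There, too, the convex relaxation is exact.

Our method belongs to the study of topological trivialization, in which the Kac–Rice formula shows that a random function has very few critical points. See Fyodorov and Le Doussal [8] and Belius, Černý, Nakajima and Schmidt [3] for functions on a sphere. The shift of the multiplier in Section 4 is an Onsager correction in the sense of [18]. The new difficulty here is that the Hessian degenerates at eigenvalue collisions, and the Lagrange multiplier matrix comes close to many collisions at once.

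### 1.2 Contributions: Global Optimality without Convexity

Let $P=\{\lambda\in\mathbb R^n\mid A\lambda\le b,\ \lambda_1\ge\dots\ge\lambda_n\}$. A GOE matrix is a standard Gaussian vector of $\mathcal S^{n\times n}$ with the Frobenius inner product.

**Assumption 1.** Fix $\epsilon,\sigma\in(0,1)$.

- (a) $P\subseteq[-1,1]^n$, and $P$ contains a vector $\lambda^\circ$ whose entries have empirical variance at least $\sigma^2$.
- (b) $C,Q_1,\dots,Q_p$ are independent GOE matrices. The vector $\beta$ is deterministic and $\|\beta\|\le c_1n^{3/2}$, where $c_1=c_1(\sigma)>0$ is defined in Section 3.
- (c) Either $n^{1+\epsilon}\le p\le n^{2-\epsilon}$, or $P$ is a single point and $1\le p\le n^{2-\epsilon}$.

The number and form of the eigenvalue inequalities are otherwise arbitrary. For example, one may impose $0\preceq X\preceq I$ together with $\lambda_i(X)\le\delta$ for $i>n/4$, which is a rank constraint when $\delta=0$. All limits are taken as $n\to\infty$ and are uniform over Assumption 1.

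**Theorem 1.** *Under Assumption 1, with probability $1-o(1)$, (SCO-Lin) is feasible and has exactly one local minimizer $X^*$. It is the only point satisfying the second-order conditions of Definition 1, and the feasible set is connected.*

The exponent $2$ cannot be increased, since $\mathcal S^{n\times n}$ has dimension $n(n+1)/2$. The projection of [9, Theorem 6] also describes the solution.

**Theorem 2.** *Under Assumption 1, there is a deterministic $z\asymp pn^{-3/2}$ such that the law of $X^*$ is within $o(1)$ in total variation of the law of $\operatorname{Proj}_{\mathcal S}(G/z)$, where $G$ is a GOE matrix.*

Call the relaxation *exact* if replacing $\mathcal S$ by its convex hull leaves the optimal value unchanged.

**Theorem 3.** *Let Assumption 1 hold.*

1. *If $P$ consists of the equally spaced vector from $1$ to $-1$, and $p/n^{3/2}\to\tau\in[0,\infty]$, then the probability of exactness tends to $\exp\big(-(45\pi^2\tau/256)^2\big)$.*
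2. *If $\mathcal S$ is the set of orthogonal projectors of rank $\lfloor n/2\rfloor$ and $p\ge n^{1+\epsilon}$, then the probability of exactness tends to $0$.*

Thus the local minimizer remains unique long after the tightest convex relaxation of $\mathcal S$ has failed.

### 1.3 Organization

Section 2 gives the optimality conditions. Section 3 proves feasibility and locates the second-order points. Section 4 bounds their expected number by an integral, and Section 5 estimates that integral and proves the theorems. Section 6 concludes, and the Appendix proves three lemmas.

From now on we divide $P$ and $\beta$ by $\sqrt n$. Hence $|\lambda_i|\le n^{-1/2}$ on $P$ and $\|\beta\|\le c_1n$. We put
$$Q_0=-C,\qquad \eta=\epsilon/100,\qquad \Theta=n^2/p\ge n^\epsilon .$$
For a vector $x$ and $i<j$, write $x_{ij}=x_i-x_j$. An *inversion* is a pair with $x_{ij}<0$. The positive constants $c,K$ depend only on $\epsilon,\sigma$ and may change between lines.

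The ordered GOE eigenvalues have density
$$\mathsf G(\mu)=\gamma_ne^{-\|\mu\|^2/2}\prod_{i<j}(\mu_{ij})_+,$$
and we write $\mathsf G$ for their law as well. Let $\bar\mu$ list, in descending order, the $(i-\frac12)/n$ quantiles of the semicircle law on $[-\sqrt{2n},\sqrt{2n}]$. Its entries sum to zero and its consecutive gaps are at least $cn^{-1/2}$.

The rigidity theorem [6] says that for each fixed $a>0$, with $\mathsf G$-probability $1-o(1)$,
$$|\mu_i-\bar\mu_i|\le n^{a-1/6}\min(i,n+1-i)^{-1/3}\quad\text{for all }i. \tag{1}$$
In particular, $\|\mu-\bar\mu\|\le n^\eta/2$ with probability $1-o(1)$.

## 2 Optimality Conditions

Let $F$ be a relatively open face of $P$, of dimension $f$. The pattern of ties among the eigenvalues is constant on $F$, so $\mathcal S_F=\{X\mid\lambda(X)\in F\}$ is a smooth manifold. Call a pair $i<j$ *proper* if $\lambda_i>\lambda_j$ and *tied* otherwise.

At $X=U\operatorname{Diag}(\lambda)U^\top$, the tangent space has an orthonormal basis consisting of:

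- $f$ *face vectors* $U\operatorname{Diag}(e)U^\top$, with $e$ parallel to $F$;
- the matrices $U(E_{ij}+E_{ji})U^\top/\sqrt2$, for the proper pairs.

For a unit vector $u\in\mathbb R^{p+1}$, let $M_u=\sum_{i=0}^pu_iQ_i$.

**Definition 1.** A feasible $X$ is a *second-order point* if there is a unit vector $u$ with $u_0>0$ such that the following hold.

- (i) $X=U\operatorname{Diag}(\lambda)U^\top$ and $M_u=U\operatorname{Diag}(\nu)U^\top$, where $\lambda=\lambda(X)$, $\nu$ lies in the normal cone $N_P(\lambda)$, and $\nu_{ij}\ge0$ for tied pairs.
- (ii) Consider the diagonal quadratic form with entries $0$ on face vectors and $V_{ij}=\nu_{ij}/\lambda_{ij}$ on proper pairs. It is positive semidefinite on the tangent vectors orthogonal to $Q_1,\dots,Q_p$.

**Fact 1.** *Almost surely, every nonzero local minimizer is a second-order point, and every nonzero second-order point has a unique $u$.*

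*Proof.* By parametric transversality, $\beta$ is almost surely a regular value of the constraint map on each $\mathcal S_F\setminus\{0\}$. A local minimizer therefore has a unique Lagrange multiplier, which makes $M_u$ normal to $\mathcal S_F$. So $M_u$ commutes with $X$, and we can choose $U$ to order $\nu$ within ties.

For skew-symmetric $\Xi$, differentiate $\langle M_u,Ue^{t\Xi}\operatorname{Diag}(\lambda+te)e^{-t\Xi}U^\top\rangle$ twice. This shows that the form in (ii) is the Hessian of $-\langle M_u,\cdot\rangle$ on $\mathcal S_F$. Thus (ii) is the usual second-order necessary condition.

Finally, let $\lambda'\in P$. The matrices
$$Ue^{\Xi}\operatorname{Diag}\big(\tilde\lambda+t(\lambda'-\tilde\lambda)\big)e^{-\Xi}U^\top,\qquad \tilde\lambda\in F,\ t\in[0,1],$$
lie in $\mathcal S$. The implicit function theorem in $(\Xi,\tilde\lambda)$ gives a feasible curve parametrized by $t\ge0$. Along it, $\langle M_u,\cdot\rangle$ has initial derivative $\langle\nu,\lambda'-\lambda\rangle$, which must be nonpositive. ∎

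By Sard's theorem applied to $Q_0$, the critical points on these manifolds are also almost surely nondegenerate.

## 3 Locating the Second-Order Points

Assumption 1(a) gives $\sum_{i<j}\lambda^\circ_{ij}\ge\sigma^2n^{3/2}/2$. Using $\sum_{i<j}(j-i)\lambda_{ij}=\frac n2\sum_{i<j}\lambda_{ij}$, we obtain
$$\langle\bar\mu,\lambda^\circ\rangle=\frac1n\sum_{i<j}\bar\mu_{ij}\lambda^\circ_{ij}\ge3c_1n$$
for some $c_1(\sigma)>0$. This defines $c_1$.

**Proposition 4.** *With probability $1-o(1)$, the problem is feasible, $0$ is not a local minimizer, and every second-order point satisfies*
$$\|\nu\|\le Kn,\qquad\langle\nu,\lambda\rangle\ge2c_1n,\qquad\sum_{i<j}\lambda_{ij}\ge cn^{3/2}. \tag{2}$$

*Proof.* For fixed $u$, the quantity $\|\lambda(M_u)-\bar\mu\|$ is a $1$-Lipschitz function of a GOE matrix, with median at most $n^\eta$. With probability $1-o(1)$, the map $u\mapsto M_u$ is $Kn$-Lipschitz. Gaussian concentration and a $1/n$-net of the sphere therefore give, with probability $1-o(1)$,
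$$\sup_u\|\lambda(M_u)-\bar\mu\|\le n^\eta+K\sqrt{p\log n}=o(n).$$
We work on this event.

Suppose $\nu$ lists the eigenvalues of some $M_u$ with at most $p+1$ inversions. Let $\bar\nu$ be $\bar\mu$ arranged in the same order. If $t$ of the first $k$ entries of $\bar\nu$ are not among its $k$ largest, there are at least $t^2$ inversions. Hence the partial sums of $\bar\nu$ and $\bar\mu$ differ by at most $K\sqrt{pn}$. Summation by parts gives
$$\langle\nu,\lambda^\circ\rangle\ge\langle\bar\mu,\lambda^\circ\rangle-K\sqrt p-o(n)\ge2c_1n. \tag{3}$$

At a second-order point, (ii) allows at most $p$ inversions. Since $\nu\in N_P(\lambda)$, we get $\langle\nu,\lambda\rangle\ge\langle\nu,\lambda^\circ\rangle\ge2c_1n$. The last part of (2) follows from
$$\langle\nu,\lambda\rangle\le\langle\bar\mu,\lambda\rangle+o(n)\le Kn^{-1/2}\sum_{i<j}\lambda_{ij}+o(n).$$

For feasibility, take any $\tilde\beta\in\mathbb R^{p+1}$ with $\|\tilde\beta\|\le c_1n$. Minimize the squared norm of $\tilde\beta-(\langle Q_i,X\rangle)_{i=0}^p$ over the matrices with spectrum $\lambda^\circ$. Suppose the optimal residual is $tu$ with $t>0$ and $\|u\|=1$.

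Then $M_u$ commutes with $X$. The Hessian is a positive multiple of $\operatorname{Diag}(V)$ plus a form of rank at most $p+1$, so there are at most $p+1$ inversions. Now (3) contradicts $\langle M_u,X\rangle=\langle u,\tilde\beta\rangle-t<c_1n$. Thus every such $\tilde\beta$ is attained.

Taking $\tilde\beta=(0,\beta)$ proves feasibility. If $0$ is feasible, then $\tilde\beta=(c_1n,0)$ gives a matrix $X$ such that $tX$, for $0<t\le1$, is feasible with negative cost. ∎

## 4 Counting the Second-Order Points

For $z>0$, every $\mu\in\mathbb R^n$ decomposes uniquely as
$$\mu=\nu+z\lambda,\qquad \lambda=\operatorname{Proj}_P(\mu/z),\qquad\nu\in N_P(\lambda).$$
Put $H(\mu)=\langle\mu,\lambda\rangle$. On the region belonging to a face $F$, the gradient of $H$ is $\lambda$ plus the projection of $\lambda$ onto the directions of $F$. So $H$ is $2$-Lipschitz.

Comparing with $\lambda^\circ$ gives $3c_1n-z/2\le H(\bar\mu)\le Kn$. By continuity, we can fix $z$ such that
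$$zH(\bar\mu)=p,\qquad z\asymp p/n. \tag{4}$$

From now on $\lambda,\nu,V$ and the face dimension $f$ are functions of $\mu$. Let $q=p-f$. Assumption 1(c) gives $f\le pn^{-\epsilon}$. Let $\Omega$ be the set of $\mu$ satisfying (2). For a Borel set $E$, let $\mathcal N(E)$ count the second-order points with $\mu\in E\cap\Omega$.

For $V\in\mathbb R^d$ and a $d\times q$ matrix $\Gamma$, define
$$D_\Gamma(V)=\sum_{|I|=q}\det(\Gamma_I)^2\prod_{k\notin I}V_k .$$
This is $\det(\Gamma^\top\Gamma)$ times the determinant of $\operatorname{Diag}(V)$ restricted to $\ker\Gamma^\top$. Let $\mathcal P(V)$ be the event that this restriction is positive semidefinite. On this event, $0\le D_\Gamma(V)\le D_\Gamma(V')$ whenever $V\le V'$.

With $\Gamma$ standard Gaussian and $V$ indexed by the proper pairs, set
$$\Phi=\Big(\frac{ez}{q}\Big)^q\,\mathbb E\big[D_\Gamma(V);\mathcal P(V)\big],\qquad
\Lambda=\gamma_ne^{-\|\mu\|^2/2}\prod_{\rm proper}\lambda_{ij}\prod_{\rm tied}(\mu_{ij})_+ .$$

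**Proposition 5.** *With $J=\exp(K\|\mu-\bar\mu\|^2/\Theta)$,*
$$\mathbb E\,\mathcal N(E)\le(1+o(1))\int_{E\cap\Omega}J\,\Phi\,\Lambda\,d\mu. \tag{5}$$

*Proof.* We apply the weighted Kac–Rice formula [2, Chapter 6] to the Lagrange equations on $\mathcal S_F\times\mathbb R^p$. Write $u=(1,y)/s$ with $s=\|(1,y)\|$, and put $d'=\dim\mathcal S_F$ and $R=\|X\|_F$. Let $\varphi$ denote standard Gaussian densities.

The component of $(Q_0,\dots,Q_p)$ along $u$ is the GOE matrix $M=M_u$. The component in $u^\perp$ consists of $p$ GOE matrices independent of $M$. Evaluating these on $X/R$ gives a vector $\xi\in u^\perp$. Evaluating them on the tangent basis gives a $d'\times p$ matrix $\tilde\Gamma$.

With $h=\langle M,X\rangle/R$, the constraints say that the last $p$ coordinates of $hu+\xi$ equal $\beta/R$. Projection of $u^\perp$ onto those coordinates has determinant $1/s$. The factors in the formula are therefore:

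- $s^{-d'}\varphi(M)\,dM$, with $M$ ranging over the normal space;
- $sR^{-p}\varphi(\xi)$, the conditional density of the constraint values;
- $s^{d'-p-2}D_{\tilde\Gamma}(0,V)$, the Jacobian, where $0$ stands for the $f$ face entries;
- $dy=s^{p+1}du$.

The powers of $s$ cancel.

*Face vectors.* Every nonzero term of $D_{\tilde\Gamma}(0,V)$ has all $f$ face rows in $I$. Project the remaining rows orthogonally to these, obtaining a matrix $\Gamma$ with $q$ columns. Then $D_{\tilde\Gamma}(0,V)$ is $D_\Gamma(V)$ times the Gram determinant of the face rows, and condition (ii) becomes $\mathcal P(V)$.

Since $X$ is orthogonal to the basis vectors of proper pairs, $\Gamma$ is standard Gaussian and independent of $\xi$ and the face rows. If $a$ is the norm of the tangential part of $X/R$, the Gram determinant has conditional mean
$$\frac{p!}{q!}\Big(1-a^2+\frac{a^2\|\xi\|^2}{p}\Big).$$
This is nondecreasing in $\|\xi\|$.

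*The integral over $u$.* On $\Omega$ we have $h>\|\beta\|/R$. We claim that for such $h$ and continuous $g\ge0$ of rapid decay,
$$\int_{u_0>0}g(\|\xi\|)\,du=\int_{\mathbb R^p}\frac{h\,g(\|\xi\|)}{(h^2+\|\xi\|^2)^{(p+1)/2}}\,d\xi. \tag{6}$$
For $\beta=0$, this follows from $\|\xi\|=h\|y\|$.

In general, write $x=hu+\xi=(t,\beta/R)$ and integrate against a test function of $h$ supported in $(\|\beta\|/R,\infty)$. The result has the form $\iint u_0\,\chi(u\cdot x,\|x\|)\,dt\,du$. On the support of $\chi$ we have $u_0t>0$, so we may integrate over $t>0$ and the whole sphere. Rotational symmetry and $d\|x\|=(t/\|x\|)\,dt$ turn the integral into
$$\int_0^\infty\!\!\int u_0\,\chi(u_0\rho,\rho)\,du\,d\rho .$$
This does not depend on $\beta$, which proves (6).

The kernel in (6) decreases with $\|\xi\|$. By Chebyshev's association inequality, we may replace the Gram factor by its mean $p!/q!$ in an upper bound. The kernel is also a multiple of the Poisson kernel, whose Fourier transform is $e^{-h\|\cdot\|}$. Hence
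$$\int\frac{h\,\varphi(\xi)\,d\xi}{(h^2+\|\xi\|^2)^{(p+1)/2}}=\int_0^\infty\frac{t^{p-1}e^{-ht-t^2/2}}{(p-1)!}\,dt\le\frac{e^{z^2R^2/2}}{(h+zR)^p}.$$
The constant in the equality is fixed by letting $h\to\infty$.

*Eigenvalue coordinates.* As in Weyl's integration formula, $\varphi(M)\,dX\,dM$ becomes
$$\gamma_ne^{-\|\nu\|^2/2}\prod_{\rm proper}\lambda_{ij}\prod_{\rm tied}(\nu_{ij})_+\,d\lambda\,d\nu .$$
We have $d\lambda\,d\nu=z^{-f}d\mu$, $R(h+zR)=H$, and $\|\nu\|^2=\|\mu\|^2-2zH+z^2R^2$. Put $g_k=k!\,(e/k)^k$. Summing over the faces gives the integrand
$$\frac{g_p}{g_q}\,\exp\big(p(\theta-1-\log\theta)\big)\,\Phi\Lambda,\qquad\theta=\frac{H(\mu)}{H(\bar\mu)}.$$
Either $f=0$ or Stirling's formula applies, so $g_p/g_q=1+o(1)$. On $\Omega$ we have $\theta\ge c$, whence $\theta-1-\log\theta\le K(\theta-1)^2$. The Lipschitz bound on $H$ completes the proof. ∎

## 5 Uniqueness of the Local Minimizer

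For a proper pair $k=(i,j)$, write $W_k=\mu_{ij}/\lambda_{ij}=V_k+z$. If $J\Phi$ could be replaced by $\prod_k(W_k)_+$, the integrand in (5) would be exactly $\mathsf G$. We show that the error in this replacement has integral $o(1)$.

### 5.1 Three Estimates

The following lemmas are proved in the Appendix. In the first two, $\Gamma$ is a standard Gaussian $d\times q$ matrix with $q\ge1$.

**Lemma 1.** *Let $\zeta>0$, and let $w_1,\dots,w_d$ be nonzero reals. Put $m=\zeta\sum w_k^{-1}$ and $\kappa=\zeta^2\sum w_k^{-2}$. If $m\ge cq$ and $\kappa\le m/2$, then*
$$\hat D=\Big(\frac{e\zeta}{q}\Big)^q\frac{D_\Gamma(w-\zeta)}{\prod_kw_k}$$
*satisfies $\mathbb E\hat D=\ell+O(\kappa/q)$ and $\mathbb E\hat D^2=\ell^2+O(\kappa/q)$, where $\ell=(m/q)^qe^{q-m}\le1$.*

**Lemma 2.** *There are absolute constants $c_0,c>0$ with the following property. Let $w_k\ge r>0$, $T=\sum w_k^{-1}$, $S=\sum w_k^{-2}$ and $\zeta=q/T$. Suppose*
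$$(\zeta+r)S/T\le c_0,\qquad q/(Tr)^2\le c_0 .$$
*If $V_k\le w_k-\zeta-r$ for all $k$ and $\min_kV_k\le-\zeta-2r$, then*
$$\Pr(\mathcal P(V))\le\exp\big(-cr^2T/(\zeta+r)\big).$$

The third lemma concerns a softened GOE density. For $s\ge0$, define
$$\psi(x,s)=\inf_{v>0}\,v\exp\Big(\frac xv-1+\frac s{v^2}\Big).$$
This function is jointly log-concave and increasing in $s$. It satisfies $\psi(x,0)=x_+$ and $\psi(tx,t^2s)=t\psi(x,s)$ for $t>0$. For $s>0$, the infimum is attained at $v(x,s)=(x+\sqrt{x^2+8s})/2$, and
$$\psi=ve^{-s/v^2},\qquad\partial_x\log\psi=1/v,\qquad\partial_s\log\psi=1/v^2 .$$
Let $\mathcal B_\rho=\{\mu\mid\|\mu-\bar\mu\|\le\rho\}$. With $\lambda=\operatorname{Proj}_P(\mu/z')$, set
$$\mathsf M_{s,z'}(\mu)=\gamma_ne^{-\|\mu\|^2/2}\prod_{i<j}\psi(\mu_{ij},s\lambda_{ij}^2)\ \ge\ \mathsf G(\mu).$$

**Lemma 3.** *For large $n$, if $z'\in[z/2,z]$, $\rho\ge n^\eta$ and $s\le\rho^2/\Theta$, then*
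$$\int_{\mathcal B_\rho}\mathsf M_{s,z'}\le\exp(\rho^2n^{-4\eta}),\qquad\int_{\mathcal B_\rho^c}e^{\|\mu-\bar\mu\|^2/200}\,\mathsf M_{s,z'}\le e^{-\rho^2/50}.$$

### 5.2 Bounding the Count

**Proposition 6.** *Uniformly over Borel sets $E$, we have $\mathbb E\,\mathcal N(E)\le\mathsf G(E)+o(1)$.*

*Proof.* Set
$$S_*=\Theta n^{-2\eta},\qquad r_0^2=n^{3\eta}/\Theta,\qquad r_*=n^\eta p/n .$$
For $\mu\in\Omega$ and $0<r\le n$, the Cauchy–Schwarz inequality and (2) give
$$\sum_k\frac1{|W_k|+4r}\ge\frac{(\sum\lambda_{ij})^2}{\sum\lambda_{ij}|\mu_{ij}|+4r\sum\lambda_{ij}^2}\ge cn. \tag{7}$$

**Step 1: the region $\min W_k<-r_*$.** Apply Lemma 2 with $w_k=|W_k|+4n$ and $r=r_*/4$. Its hypotheses follow from $T\ge cn$, $S\le T/n$ and $\zeta=o(r)$. It yields $\Pr(\mathcal P(V))\le e^{-cpn^\eta}$.

Use $V\le W_+$ and $\mathbb E\det(\Gamma_I)^4=q!(q+2)!/2$, and note that $J\le e^{Kp}$ on $\Omega$. By Cauchy–Schwarz,
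$$J\Phi\Lambda\le n^{Kp}e^{-cpn^\eta}\gamma_ne^{-\|\mu\|^2/2}\sum_{|I|\le p}\ \prod_{(i,j)\notin I}(\mu_{ij})_+,$$
where $I$ ranges over sets of pairs.

Each summand is supported on at most $2^p$ orderings of $\mu$. On each ordering, sort $\mu$ and add $n^{-4}(n,n-1,\dots,1)$. Every gap grows by at least $n^{-4}$, while $\|\mu\|^2$ changes by $O(1)$. The summand, with its Gaussian factor, is thus at most $Kn^{4p}\mathsf G$ at the new point. So this region contributes at most $n^{Kp}e^{-cpn^\eta}=o(1)$.

**Step 2: choosing a scale.** Now assume $\min W_k\ge-r_*$. Define
$$T_r=\sum_kv(W_k,r^2)^{-1},\qquad S_r=\sum_kv(W_k,r^2)^{-2}.$$
Let $r=r(\mu)$ be the first of $r_0,2r_0,4r_0,\dots$ such that
$$\min_kW_k\ge-8r\quad\text{and}\quad S_r\le S_*. \tag{8}$$
The first condition implies $S_r\le Kn^2/r^2$, so $r\le n$.

Write $v_k=v(W_k,r^2)$, so that $W_k\le v_k\le|W_k|+2r$. Apply Lemma 1 with $w=v$ and $\zeta=z$. Here $m\ge cq$ by (7), and $\kappa\le z^2S_*=o(q)$. Monotonicity of $D_\Gamma$ and Cauchy–Schwarz give
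$$\Phi\le(1+o(1))\Pr(\mathcal P(V))^{1/2}\prod_kv_k. \tag{9}$$

For $x\ge-8$, both $v(x,1)^{-2}$ and $v(x,1/4)^{-2}$ are at most $K/(1+x^2)$. On the other hand,
$$\log\frac{\psi(x,K_1)}{\psi(x,1)}\ge\int_1^{K_1}\frac{ds}{2x^2+4s}\ge\frac{\log K_1}{4(1+x^2)} .$$
For a large absolute constant $K_1$, it follows that
$$\Lambda\prod_kv_k\le e^{-r^2S_{r/2}}\,\mathsf M_{K_1r^2,z}. \tag{10}$$

Put $\rho^2=K_1r^2\Theta$. By Lemma 3, points of scale $r$ outside $\mathcal B_\rho$ contribute $O(e^{-\rho^2/50})$, which sums to $o(1)$ over all scales. Inside $\mathcal B_\rho$ we have $J\le e^{Kr^2}$.

At scale $r_0$, Lemma 3 shows that $\mathsf M_{K_1r_0^2,z}$ has total mass $1+o(1)$. Since it dominates $\mathsf G$, this scale contributes at most $\mathsf G(E)+o(1)$.

**Step 3: the larger scales.** We show that the points of $\mathcal B_\rho$ of scale $r>r_0$ contribute $O(e^{-r^2S_*/2})$. This suffices because $r_0^2S_*=n^\eta$. Both $Kr^2$ and $\rho^2n^{-4\eta}$ are $o(r^2S_*)$, so it is enough to gain a factor $e^{-r^2S_*}$.

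If $S_{r/2}>S_*$, then (10) supplies that factor. Otherwise the minimality of $r$ gives $\min W_k<-4r$, and so $r<r_*$. Set
$$w_k=v_k+2r,\qquad T=\sum_kw_k^{-1},\qquad\zeta=q/T .$$
By (7), $T\ge cn$ and $\zeta\le Kz$.

*Case $\zeta\le z+r$.* Lemma 2 applies, since $(\zeta+r)S_*/T=O(n^{-\eta})$ and $q/(Tr)^2=O(n^{-3\eta})$. It gives
$$\Pr(\mathcal P(V))\le e^{-cr^2n/r_*}\le e^{-2r^2S_*},$$
and (9) supplies the factor.

*Case $\zeta>z+r$.* Then $r\le Kz$. Since $p/z^2\asymp\Theta$,
$$T_r\le T+2rS_*<\frac q{z+r}+2rS_*\le\frac qz-cr\Theta .$$
On $\mathcal B_\rho$ we have $H\ge p/z-2\rho$, and $\rho=o(r\Theta)$. Therefore
$$H-T_r-f/z\ge cr\Theta. \tag{11}$$

Choose $a=c'r\le\min(z/2,r/10)$, with $c'>0$ constant. The map $\mu\mapsto\mu'=\nu+(z-a)\lambda$ is a bijection with Jacobian $(1-a/z)^f$. It replaces $W_k$ by $W_k-a$, and $\lambda=\operatorname{Proj}_P(\mu'/(z-a))$.

By (8), $v_k\ge2a$. Since $\psi$ is log-concave and $v$ is $1$-Lipschitz in $x$,
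$$\psi(W_k,r^2)\le\psi(W_k-a,r^2)\exp(a/v_k+2a^2/v_k^2).$$
Also $\|\mu'\|^2\le\|\mu\|^2-2aH+a^2$. Combining these facts,
$$\Lambda\prod_kv_k\le\exp\Big(-a\big(H-T_r-\tfrac fz\big)+2r^2S_*+a^2+\frac{fa^2}{z^2}\Big)\Big(1-\frac az\Big)^f\mathsf M_{r^2,z-a}(\mu').$$
By (11) and $f/z^2=o(\Theta)$, the exponential is at most $e^{-cr^2\Theta}\le e^{-r^2S_*}$. Changing variables and applying Lemma 3 with $z'=z-a$ finishes the proof. ∎

### 5.3 Proofs of the Theorems

*Proof of Theorem 1.* By compactness, Fact 1 and Proposition 4, with probability $1-o(1)$ there is a second-order point and all such points have $\mu\in\Omega$. Proposition 6 gives $\mathbb E\,\mathcal N(\mathbb R^n)\le1+o(1)$. Hence $\mathcal N(\mathbb R^n)=1$ with probability $1-o(1)$.

The feasible set is compact and semialgebraic, so each of its finitely many components contains a local minimizer. It is therefore connected. ∎

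*Proof of Theorem 2.* Let $\mu^*$ correspond to $X^*$. Proposition 6 gives $\Pr(\mu^*\in E)\le\mathsf G(E)+o(1)$ uniformly in $E$. So the law of $\mu^*$ is within $o(1)$ of $\mathsf G$ in total variation.

The matrix $Y=M_u+zX^*$ has eigenvalues $\mu^*$, and its law is invariant under orthogonal conjugation. Its law is thus within $o(1)$ of the GOE. When $\mu^*$ is strictly decreasing, the projection formula [9, Theorem 6] gives
$$\operatorname{Proj}_{\mathcal S}(Y/z)=U\operatorname{Diag}\big(\operatorname{Proj}_P(\mu^*/z)\big)U^\top=X^* .$$
Undoing the normalization divides $z$ by $\sqrt n$. ∎

*Proof of Theorem 3.* We first show that the relaxation is exact precisely when $\nu$ is in descending order. If it is, then $\nu\in N_P(\lambda)$ and the trace inequality show that $X^*$ maximizes $\langle M_u,\cdot\rangle$ on $\mathcal S$. This proves exactness.

Conversely, regularity puts $\beta$ in the interior of the image of $\mathcal S$ under the constraint map. An exact relaxation therefore has a Lagrange multiplier at $X^*$. By uniqueness it is given by $u$, and maximality forces $\nu$ to be ordered. Consequently,
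$$\Pr(\text{exact})=\mathsf G\big(\mu_{k,k+1}\ge z\lambda_{k,k+1}\text{ for all }k\big)+o(1).$$

Two independent standard semicircle variables have mean absolute difference $512/(45\pi^2)$. For equally spaced eigenvalues, (4) therefore gives
$$nz\lambda_{k,k+1}=\frac{2np}{\sum_{i<j}\bar\mu_{ij}}\longrightarrow\frac{45\sqrt2\,\pi^2}{128}\,\tau .$$
Feng, Tian and Wei [7] proved that $\mathsf G(n\min_k\mu_{k,k+1}>x)\to e^{-x^2/8}$. Part 1 follows.

In Part 2, exactness requires a middle gap of at least $cn^{\epsilon-1/2}$. By (1), this has probability $o(1)$. ∎

## 6 Conclusion

Under Assumption 1, polyhedral eigenvalue constraints create no spurious local minima, even with $n^{2-\epsilon}$ random linear equations. With probability $1-o(1)$, any method that converges to a second-order point therefore solves (SCO-Lin) globally.

These results concern the landscape and give no running time. They do not cover worst-case costs, spectra of vanishing variance, or $p<n^{1+\epsilon}$ for polytopes of positive dimension. The behavior when $p$ is a fixed fraction of $n^2$ also remains open.

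## 7 Appendix

### 7.1 Proof of Lemma 1

Suppose $|I|=|I'|=q$ and $|I\setminus I'|=j$. Conditioning on the common rows gives
$$\mathbb E\big[\det(\Gamma_I)^2\det(\Gamma_{I'})^2\big]=(j!)^2\prod_{i=j+1}^qi(i+2)=\frac{q!\,(q+2)!}{(j+1)(j+2)}.$$
Also,
$$3\binom{2j}{j}-4\binom{2j}{j+1}+\binom{2j}{j+2}=\frac{6}{(j+1)(j+2)}\binom{2j}{j}.$$
Let $b_j$ be the coefficient of $x^j$ in $B(x)=\prod_k(w_k-\zeta+\zeta x)/w_k$. Comparing monomials in $w-\zeta$ yields
$$\mathbb E\hat D=g_qb_q,\qquad\mathbb E\hat D^2=g_q^2\,\frac{(q+1)(q+2)}6\,\big(3b_q^2-4b_{q+1}b_{q-1}+b_{q+2}b_{q-2}\big).$$
If $B(x)$ is replaced by $e^{m(x-1)}$, these expressions become exactly $\ell$ and $\ell^2$.

Put $t=x-1$. The entire function $B(1+t)e^{-mt}$ equals $1+O(t^2)$ at the origin. Its modulus is at most $e^{\kappa|t|^2/2}$, because $|(1+a)e^{-a}|\le e^{|a|^2/2}$. By the Schwarz lemma, it differs from $1$ by at most $3\kappa|t|^2e^{\kappa|t|^2/2}$.

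On $|x|=1$ we have $\operatorname{Re}t=-|t|^2/2$, so
$$|B|,\ |e^{mt}|\le e^{-m|t|^2/4},\qquad|B-e^{mt}|\le3\kappa|t|^2e^{-m|t|^2/4}.$$
The replacement thus changes $b_q$ by $O(\kappa m^{-3/2})$. The quadratic expression in the $b_j$ is the average of $\frac12B(x)B(x')(xx')^{-q}|x-x'|^4$ over $|x|=|x'|=1$, so it changes by $O(\kappa m^{-4})$. Since $g_q=O(\sqrt q)$ and $m\ge cq$, the lemma follows. ∎

### 7.2 Proof of Lemma 2

By monotonicity, we may assume $V_1=-\zeta-2r$ and $V_k=w_k-\zeta-r$ for $k\ge2$. Apply Lemma 1 to $(-r,w_2,\dots,w_d)$. Here $|m-q|\le2\sqrt{c_0q}$ and $\kappa\le2c_0q$, so $\ell\ge e^{-4c_0}$.

For small $c_0$, Chebyshev's inequality gives $\hat D>0$, and hence $D_\Gamma(V+r)<0$, with probability at least $0.9$. On that event there is a unit vector $x$ with
$$\Gamma^\top x=0,\qquad\sum V_kx_k^2<-r .$$

Let $t=\zeta+r$ and $\omega_k=V_k+10^4t$. Then
$$\omega_k\ge\max(|V_k|,5000t),\qquad\sum\omega_kx_k^2\le10^4t,\qquad\sum\omega_k^{-1}\ge T-10^4tS\ge T/2 .$$
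Put $L=\operatorname{Diag}(\omega)^{-1/2}$. Gordon's inequality [11] and Gaussian concentration give, with probability at least $0.9$,
$$\sigma_{\min}(L\Gamma)\ge\|L\|_F-(\sqrt q+5)\|L\|_2\ge0.6\sqrt T .$$

Suppose both events hold for $\Gamma$, and $\|\Gamma'-\Gamma\|_F\le cr\sqrt{T/t}$ with $c$ small. Then $\sigma_{\min}(L\Gamma')\ge\sqrt T/2$. Hence there is a vector $e$ with $\Gamma'^\top(x+e)=0$ and $\sum\omega_ke_k^2\le4c^2r^2/t$. It follows that
$$\sum V_k(x_k+e_k)^2\le-r+400cr+4c^2r<0 .$$
Thus $\mathcal P(V)$ fails within distance $cr\sqrt{T/t}$ of a set of probability at least $0.8$. Gaussian isoperimetry proves the claim. ∎

### 7.3 Proof of Lemma 3

For a fixed nonnegative array $\mathbf s=(s_{ij})_{i<j}$, define
$$Z(\mathbf s)=\gamma_n\int e^{-\|\mu\|^2/2}\prod_{i<j}\psi(\mu_{ij},s_{ij})\,d\mu,\qquad\mathcal E(\mathbf s)=n\sum_{i<j}\frac{s_{ij}}{(j-i)^2}.$$
Let $\mathsf G_{\mathbf s}$ be the corresponding probability measure. It dominates $\mathsf G/Z(\mathbf s)$.

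**Step 1: fixed arrays.** We prove
$$\log Z(\mathbf s)\le K\max(\mathcal E(\mathbf s),n^{-2})\log n. \tag{12}$$

First, each GOE gap exceeds $\delta=cn^{-1/2}$ with probability at least $1/2$. We recall the argument used in [15]. Let $x$ be the $k$-th unit eigenvector of the matrix, $w$ that of its leading principal minor, and $g$ the last column without its diagonal entry. Interlacing and the eigenvector equation give $\mu_{k,k+1}\ge|x_n|\,|\langle w,g\rangle|$. Here $x$ is uniform on the sphere and $\langle w,g\rangle\sim N(0,1/2)$, which proves the assertion.

By Prékopa's theorem, $t\mapsto\log Z(t\mathbf s)$ is concave, and it vanishes at $0$. So it suffices to treat $\mathcal E(\mathbf s)\le n^{-2}$. By monotonicity, we may then increase every $s_{k,k+1}$ by $n^{-4}$.

Suppose $0<t\le1$ and $Z(t\mathbf s)\le2$. Put $a_k^2=ts_{k,k+1}$, so that $tn^{-4}\le a_k^2\le2n^{-3}$. Under $\mathsf G_{t\mathbf s}$, the $k$-th gap has density
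$$\phi(x)=\psi(x,a_k^2)\chi(x),$$
where $\chi$ is log-concave. Moreover $\int_\delta^\infty\phi\ge1/4$.

Comparing $\phi$ with its translate by $\delta/4$ shows that $(\log\phi)'\ge-6/\delta$ on $(-\infty,3\delta/4]$. Hence $\phi(\delta/2)\le K/\delta$ and $(\log\chi)'(\delta/2)\ge-8/\delta$. Log-concavity now gives
$$\phi(x)\le K\delta^{-2}\psi(x,a_k^2)e^{8|x|/\delta}\qquad(x\le\delta/2).$$
The function $\psi(x,1)$ has Gaussian decay as $x\to-\infty$, and it is at most $2x$ for $x\ge1$. Therefore
$$\Pr(\mu_{k,k+1}<a_k)\le Kna_k^2,\qquad\mathbb E\big[\mu_{k,k+1}^{-2};\ \mu_{k,k+1}\ge a_k\big]\le Kn\log(n/t).$$

Let $\mathcal A$ be the event that $\mu_{k,k+1}\ge a_k$ for all $k$. On $\mathcal A$, use $\psi(x,s)\le xe^{s/x^2}$ and Jensen's inequality in the form $\mu_{ij}^{-2}\le(j-i)^{-3}\sum_{k=i}^{j-1}\mu_{k,k+1}^{-2}$. This gives
$$\frac1{Z(t\mathbf s)}\ge\mathbb E\Big[\exp\Big(-t\sum_{i<j}\frac{s_{ij}}{\mu_{ij}^2}\Big);\mathcal A\Big]\ge1-Kn^{-2}t\log(n/t).$$
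Thus $Z(t\mathbf s)\le2$ implies $Z(t\mathbf s)\le1+Kn^{-2}\log n$. Continuity in $t$ proves (12).

**Step 2: covering the possible spectra.** We construct at most $\exp(K\rho^2n^{-5\eta}\log n)$ arrays $\mathbf t$, each with $\mathcal E(\mathbf t)\le\Theta n^{-6\eta}$. For every $\mu\in\mathcal B_\rho$, one of them will dominate $(\lambda_{ij}^2)$.

A descending vector of range $O(n^{-1/2})$ is, up to a constant, a nonnegative combination of step vectors. Since $\sum_{i\le k<j}(j-i)^{-2}\le K\log n$, Minkowski's inequality shows that its array of squared differences has $\mathcal E\le K\log n$. This settles the case where $P$ is a point.

Otherwise $z\ge cn^\epsilon$, and $\Theta\asymp n/z$. Let $B=\lceil z^{0.6}\rceil$ and $\Delta=2n^{-1/2}/B$, so that $n^2\Delta^2\le K\Theta z^{-0.2}$.

*Case $\rho^2\ge z^{0.7}$.* Round $\lambda$ to a descending vector $\lambda'$ on a grid of mesh $\Delta$. There are at most $n^{KB}$ choices. The arrays $t_{ij}=2(\lambda'_{ij})^2+8\Delta^2$ have the required properties.

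*Case $\rho^2<z^{0.7}$.* Let $\bar\lambda=\operatorname{Proj}_P(\bar\mu/z')$ and $e=\lambda-\bar\lambda$, so $\|e\|\le\rho/z'$. Split $[n]$ into at most $B+1$ intervals on which $\bar\lambda$ varies by at most $\Delta$.

For $i$ in such an interval $I$, let $\ell_i\ge1$ be its position counted from the nearer end. Since $\lambda$ is monotone,
$$|e_i|\le\Delta+\|e_I\|/\sqrt{\ell_i}.$$
Put $m=\lfloor\rho^2n^{-5\eta}\rfloor$. There are integers $k_I\ge0$ with
$$\sum_Ik_I\le m,\qquad\|e_I\|^2\le\frac{k_I+1}{m+1}\Big(\frac\rho{z'}\Big)^2 .$$
Each of the at most $n^m$ choices of $(k_I)$ gives bounds $|e_i|\le E_i$ with
$$\sum_iE_i^2\le2n\Delta^2+K\frac{\rho^2}{z^2}\Big(1+\frac B{m+1}\Big)\log n .$$
Take $t_{ij}=3(\bar\lambda_{ij}^2+E_i^2+E_j^2)$. Then
$$\mathcal E(\mathbf t)\le K\log n+K\Theta\big(z^{-0.2}+(z^{-0.3}+n^{5\eta}z^{-0.4})\log n\big)\le\Theta n^{-6\eta}.$$

**Step 3: summing.** On $\mathcal B_\rho$ we have $\mathsf M_{s,z'}\le\sum_{\mathbf t}Z(s\mathbf t)\,\mathsf G_{s\mathbf t}$. By (12), $\log Z(s\mathbf t)\le\rho^2n^{-5\eta}$. This proves the first bound.

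Each $\mathsf G_{\mathbf s}$ has a log-concave density with respect to the standard Gaussian. Hence two sets at distance $a$ have probabilities whose product is at most $e^{-a^2/4}$ [14, Chapter 2]. By (1), $\mathsf G_{\mathbf s}(\mathcal B_{\rho/2})\ge1/(2Z(\mathbf s))$, so
$$\mathsf G_{\mathbf s}(\mathcal B_\rho^c)\le2Z(\mathbf s)e^{-\rho^2/16}.$$
Using the arrays for radius $2\rho$, we obtain
$$\int_{\mathcal B_{2\rho}\setminus\mathcal B_\rho}\mathsf M_{s,z'}\le2\exp\big(8\rho^2n^{-4\eta}-\rho^2/16\big)\le e^{-\rho^2/20}.$$
Applying this at radii $\rho,2\rho,4\rho,\dots$ and summing with the exponential weight proves the second bound. ∎

## References

For Weyl's integration formula and the GOE eigenvalue density, see [1].

1. G. W. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
2. J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.
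3. D. Belius, J. Černý, S. Nakajima, M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, 2022.
4. N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020. The factorization is from [5].
5. S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
6. L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 2012.
7. R. Feng, G. Tian, D. Wei. Small gaps of GOE. *Geom. Funct. Anal.*, 2019.
8. Y. V. Fyodorov, P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, 2014.
9. C. Garner, G. Lerman, S. Zhang. Spectrally constrained optimization. arXiv:2307.04069, July 2023 version.
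10. C. Garner, G. Lerman, S. Zhang. General constrained matrix optimization. arXiv:2410.09682.
11. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
12. M. Ito, B. F. Lourenço. Eigenvalue programming beyond matrices. *Comput. Optim. Appl.*, 2024.
13. Z. Lai, L.-H. Lim, T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839.
14. M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
15. H. Nguyen, T. Tao, V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields*, 2017.
16. A. Ramachandran, K. Shu, A. L. Wang. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596.
17. M. Song, Y. Xia. Linear programming on the Stiefel manifold. arXiv:2301.06918.
18. D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.
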